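# WHAT THE PRECISION PARAMETER ESTIMATES IN DIRICHLET RANDOM EFFECTS MODELS WITH NORMAL TAILS

Claude

*Autonomous unpublished manuscript*

We find the large-sample form of the likelihood for the precision parameter $m$ in a linear model with Dirichlet process random effects. The errors are normal with known variance, and the base measure is normal with fixed variance. The true random effects density has normal tails, in a sense that covers every finite normal mixture with a single widest component. We prove that $\gamma\log n/\hat m$ converges to the Kullback–Leibler divergence of the base measure from the true density. Here $\hat m$ is the maximum likelihood estimate and $\gamma$ is an explicit function of the ratio of the tail variance to the error variance. A gamma prior with scale $b$ adds $1/b$ to the divergence, so its effect does not vanish with the sample size. When $m$ is fixed, the posterior of the intercept concentrates at the center of the tails, which need not be near the mean of the random effects.

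**1. Introduction.** A Dirichlet random effects model replaces the normal distribution of the random effects by a random distribution centered on it:

$$Y_i=X_i\beta+\psi_i+\varepsilon_i,\qquad \varepsilon_i\sim N(0,\sigma^2),\qquad \psi_i\mid G\sim G,\qquad G\sim\mathcal{DP}(m,\phi_\mu). \tag{1}$$

Here $\phi_\mu$ is the $N(\mu,\tau^2)$ density, and $\mu$ acts as the intercept. Kyung, Gill and Casella (2010) motivated this model by the difficulty of checking normality of the random effects, and found the estimation of $m$ to be a central obstacle. They showed that the maximum likelihood estimate $\hat m$ can be zero or infinite, and recommended a posterior mode under a gamma prior.

This leaves open what either estimate is estimating. If the random effects have a density $g_0$, there is no true number of clusters to recover. We show that, when $g_0$ has normal tails and differs from $\phi_\mu$,

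$$\hat m\sim\frac{\gamma\log n}{\mathrm{KL}(\mu)},\qquad \mathrm{KL}(\mu)=\int\phi_\mu\log\frac{\phi_\mu}{g_0}.$$

The estimated precision therefore measures the error in the normal assumption that the model was designed to relax.

1.1. *Background.* The Dirichlet process is due to Ferguson (1973). Korwar and Hollander (1973) treated estimation of $m$ when the $\psi_i$ are observed. For mixtures, Escobar and West (1995) used a gamma prior and Liu (1996) used maximum likelihood. Petrone, Rousseau and Scricciolo (2014) studied consistency of the resulting empirical Bayes posterior.

The closest asymptotic results that we know assume a finite mixture as the truth. Ascolani, Lijoi, Rebaudo and Zanella (2023) showed that a prior on $m$ can give consistent clustering. Ascolani (2026) obtained a lower bound on the marginal likelihood that involves $m$ through $n^{-m/2}$. Linero (2026) considered continuous data with no error term, where the likelihood increases in $m$. We know of no published limit for $\hat m$ in a mixture whose true mixing distribution is continuous.

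Several ingredients of our proof are known.

- The reversed divergence is the large deviation rate of the Dirichlet process [Lynch and Sethuraman (1987), Ganesh and O'Connell (2000)].
- Moment matching and Gauss rules were used to approximate normal mixtures by Ghosal and van der Vaart (2001), Wu and Verdú (2010) and Ma, Wu and Yang (2024). Rescaled Gauss–Hermite rules appear in Karvonen, Oates and Girolami (2021).
- The change of variables from atoms to Jacobi matrices is that of Dumitriu and Edelman (2002). Nakano, Trinh and Trinh (2026) connect these matrices with Dirichlet processes.
- We select atoms by volume sampling, as in Avron and Boutsidis (2013).

1.2. *Summary.* Section 2 sets out the model, and Section 3 gives the results. Section 4 writes the likelihood in terms of weighted moments, and Section 5 proves matching upper and lower bounds. The log likelihood ratio is of order $(\log n)^2$, while we need its dependence on $m$ to within $o(\log n)$. We therefore compare both bounds with one integral that does not involve $m$. Section 6 discusses the scope of the results, and three appendices contain the technical proofs.

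**2. Models and likelihoods.** We take $\sigma$ and the slopes $\beta$ to be known, and subtract $X_i\beta$ from $Y_i$. Estimated slopes are treated in Section 3.3. The base variance $\tau^2>0$ is fixed. By Lo (1984), the likelihood is a sum over partitions $C$ with block sizes $n_j$:

$$L_n(m,\mu)=\frac{\Gamma(m)}{\Gamma(m+n)}\sum_C m^{|C|}\prod_j\Gamma(n_j)\int\prod_{i\in C_j}N(Y_i;x,\sigma^2)\,\phi_\mu(x)\,dx. \tag{2}$$

It extends continuously to $m\in[0,\infty]$. Comparing terms gives

$$L_n(m,\mu)\le nL_n(1,\mu)\quad(m\le1),\qquad L_n(m,\mu)\le 2L_n(n^3,\mu)\quad(m\ge n^3). \tag{3}$$

2.1. *The true distribution.* Throughout, the $\psi_i$ are i.i.d. from $G_0$ and independent of the errors. We assume that $G_0$ has a positive continuous density $g_0$ such that, for some $\mu_0$ and some $\pi_0,s>0$,

$$g_0=r\,g_*,\qquad g_*(x)=\pi_0N(x;\mu_0,s^2),\qquad |r(x)-1|\le \frac{C}{1+|x|}. \tag{4}$$

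This does not restrict the shape of $g_0$ on any bounded interval. It holds for every normal density, and for every finite normal mixture in which one component has strictly the largest variance. Define

$$\vartheta=\sqrt{1+2s^2/\sigma^2},\qquad t=\frac{\vartheta-1}{\vartheta+1},\qquad \gamma=\frac1{2\log(1/t)}. \tag{5}$$

For a signed measure $G$, let $f_G$ be its convolution with $N(0,\sigma^2)$. Write $f_0$ and $f_*$ for the convolutions of $g_0$ and $g_*$. Their ratio is bounded away from zero and infinity. The symbol $\mathrm E$ denotes expectation under the true distribution of the data.

2.2. *A gamma process representation.* Let $\Pi$ be the law of the measure $G=\sum w_i\delta_{x_i}$ whose atoms form a Poisson process with intensity $m\phi_\mu(x)e^{-w}\,dx\,dw/w$. Write $|G|$ for total mass, and put

$$\mathcal R(G)=e^{-n(|G|-1)}\prod_i\frac{f_G(Y_i)}{f_0(Y_i)}.$$

Since $G/|G|$ is a Dirichlet process independent of the gamma variable $|G|$,

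$$\mathcal L(m,\mu):=\Gamma(m)\int\mathcal R\,d\Pi=\frac{e^n\Gamma(m+n)}{(n+1)^{m+n}}\cdot\frac{L_n(m,\mu)}{\prod_if_0(Y_i)}. \tag{6}$$

Uniformly for $m\le(\log n)^{5/2}$, the first factor on the right is asymptotic to $e^{-1}\sqrt{2\pi/n}$.

We use the multivariate Mecke formula [Last and Penrose (2018), Theorem 4.4]. It says that an expected sum over all ways of splitting off $j$ atoms equals the integral of those atoms against the intensity, with an independent copy of the process as remainder.

In particular, $\int\mathcal R\,d\Pi$ is a partition sum like (2). Its block factors are $\int w^{n_j-1}e^{-(n+1)w}dw$, and it has the common factor $\exp\{-m\int(1-e^{-nw})e^{-w}dw/w\}$. Deleting all atoms of weight below $\epsilon$ thus changes $\mathcal L$ by a factor $1+O(n^2\epsilon+mn\epsilon)$. We call this truncating $\Pi$ at $\epsilon$.

**3. Estimating the precision parameter.** Our main result describes the likelihood surface.

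THEOREM 1. *Assume (4), and fix $M>1$. Uniformly in $|\mu|\le M$ and $1/M\le m\le M\log n$,*

$$\log\frac{L_n(m,\mu)}{L_n(1,\mu_0)}=\gamma\log n\left\{\log m-\frac{(\mu-\mu_0)^2}{2\tau^2}\right\}-m\,\mathrm{KL}(\mu)+o_P(\log n). \tag{7}$$

*With the error replaced by $o_P(\log n+m)$, the right side is an upper bound for $1/M\le m\le(\log n)^{5/2}$. For each fixed $\mu$, with probability tending to one,*

$$\sup_{m\ge(\log n)^{5/2}}\log\frac{L_n(m,\mu)}{L_n(1,\mu)}\le C(\log n)^2, \tag{8}$$

*and this supremum is negative if $g_0\ne\phi_\mu$.*

The proof is in Section 5. Informally, the data require about $\gamma\log n$ atoms. Almost all of them lie in the tails of the base measure, and each contributes a factor $m$. In the center the prior must be deformed from $\phi_\mu$ to $g_0$, which costs $e^{-m\mathrm{KL}(\mu)}$.

3.1. *Maximum likelihood and posterior mode estimates.*

THEOREM 2. *Assume (4), and fix $\mu$.*

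1. *If $\hat m$ maximizes $L_n(\cdot,\mu)$ over $[0,\infty]$, then $\gamma\log n/\hat m\to\mathrm{KL}(\mu)$ in probability.*
2. *Under a gamma prior with shape $a$ and scale $b$, the posterior distribution of $m/\log n$ converges in probability to the point mass at*
$$\frac{\gamma}{\mathrm{KL}(\mu)+1/b}.$$
*If $a\ge1$, the posterior mode divided by $\log n$ has the same limit.*

PROOF. Put $m=u\log n$. By (7),

$$\log\frac{L_n(m,\mu)}{L_n(1,\mu)}=\gamma\log n\log\log n+\{\gamma\log u-u\,\mathrm{KL}(\mu)+o_P(1)\}\log n.$$

The first term and (3) rule out $m\le1$. If $\mathrm{KL}(\mu)>0$, the function $\gamma\log u-u\,\mathrm{KL}(\mu)$ is strictly concave, with its maximum at $\gamma/\mathrm{KL}(\mu)$. The upper bounds in Theorem 1 rule out large $u$. If $\mathrm{KL}(\mu)=0$, the function is increasing, so $\hat m/\log n\to\infty$.

The prior adds $-u/b$ to this function and contributes a factor $m^{a-1}$. By (8), it makes the range $m\ge(\log n)^{5/2}$ negligible. Part 2 follows by Laplace's method. $\square$

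Suppose that $g_0\ne\phi_\mu$. Then $\hat m$ is positive and finite with probability tending to one. The likelihood equation equates the posterior mean number of subclusters at $\hat m$ with $\sum_i\hat m/(\hat m+i-1)$. This number is therefore asymptotic to $\gamma(\log n)^2/\mathrm{KL}(\mu)$.

The ratio of the posterior mode to $\hat m$ tends to $b\,\mathrm{KL}(\mu)/\{1+b\,\mathrm{KL}(\mu)\}$. Thus the prior scale matters most when the base measure is nearly correct.

3.2. *The intercept.* The intercept in (1) is not identified by the distribution of the $Y_i$. Li, Müller and Lin (2011) discuss the practical consequences. Its posterior concentrates nevertheless, as (7) shows at once.

COROLLARY 1. *Assume (4), and fix $m$. If the prior for $\mu$ has compact support containing $\mu_0$, the posterior of $\mu$ converges in probability to the point mass at $\mu_0$.*

For $G_0=0.99N(0,1)+0.01N(5,2)$ the limit is $5$, although the mean is $0.05$. This resembles the location example of Diaconis and Freedman (1986), but it occurs in the smoothed model.

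3.3. *Estimated slopes.* Suppose that $\sum_i|X_i|^2=O(n)$. The results continue to hold for residuals from any $\sqrt n$-consistent estimate of $\beta$, rounded to a grid of mesh $n^{-1/2}$. This is Le Cam's discretization argument. For deterministic $\beta_n=\beta+O(n^{-1/2})$, the likelihood ratio of the residuals with respect to $\prod f_0$ has second moment at most $\exp\{\sum_i(X_i(\beta_n-\beta))^2/\sigma^2\}$. Their law is therefore contiguous, and only boundedly many grid values need be considered.

**4. A moment representation of the likelihood.** Choose the origin and unit so that $\mu_0=0$ and $\vartheta s^2\sigma^2=s^2+\sigma^2$. Then $s>1$. Positive constants $c,C$ may depend on $g_0,\sigma,\tau,M$, and $n$ is always large.

Let $k_1$ be the largest integer with $nt^{2k_1}\ge(\log n)^{6/5}$, and set

$$k=k_1-\lceil\sqrt{\log k_1}\rceil,\qquad d=\lceil\log^2k\rceil,\qquad k_0=k-d,\qquad N=k+d.$$

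Then $k=\gamma\log n+O(\log\log n)$ and $nt^{2k}=k^{6/5+o(1)}$, while $nt^{2k_0}$ exceeds every power of $k$.

4.1. *Weighted moments.* Let $\varphi$ be the standard normal density and $H_j$ its orthonormal polynomials. Write

$$\|P\|^2=\int P^2\varphi,\qquad \mathsf K(z)=\sum_{j<k}|H_j(z)|^2,\qquad G[F]=\int F\frac{\varphi}{g_*}\,dG,\qquad \theta_l(G)=G[H_l(\sqrt2x)].$$

Thus $G_0[F]=\int Fr\varphi$. We use Cramér's inequality $|H_j(x)|\le Ce^{x^2/4}$ and Mehler's formula

$$\sum_ju^jH_j(x)H_j(y)=\frac1{\sqrt{1-u^2}}\exp\frac{2uxy-u^2(x^2+y^2)}{2(1-u^2)}.$$

Put $\bar y=y\{\vartheta/(s^2+\sigma^2)\}^{1/2}$. For a suitable constant $A_0$, the functions

$$q_l(y)=A_0H_l(\bar y)\exp\{-t\bar y^2/(2+2t)\}$$

are orthonormal in $L^2(f_*)$. Mehler's formula with $u=\sqrt t$, at the point $(\sqrt2x,\bar y)$, gives a constant $A>0$ such that

$$\frac{f_G}{f_*}=A\sum_lt^{l/2}\theta_l(G)\,q_l,\qquad \int q_lf_G=At^{l/2}\theta_l(G). \tag{9}$$

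The second identity holds for every finite $G$. We use the first for compactly supported $G$, and for $G_0$, where Lemma 1(b) below justifies termwise integration. Define

$$Z_l(G)=\sqrt n\int q_l(f_G-f_0)=A\sqrt{nt^l}\,\theta_l(G-G_0).$$

The polynomials $H_l(\sqrt2x)$ are orthogonal with equal norms for the weight $\varphi^2$, and $H_l(\sqrt2x)\varphi(x)$ is uniformly bounded. Expanding a polynomial $F$ in them gives

$$|(G-G_0)[F]|\le C\int|F|\varphi\cdot\sum_{l\le\deg F}|\theta_l(G-G_0)|. \tag{10}$$

Let $\mathcal Y=\{y:\bar y^2\le2\vartheta\log n\}$, so that $n\int_{\mathcal Y^c}f_*\to0$. Let $I_0=[-\log k,\log k]$. The next lemma is proved in Appendix A.

LEMMA 1. *There are $\omega,\delta,\varkappa\in(0,1)$, with $te^{2\omega}<1$, for which the following hold.*

(a) *$t^{l/2}|q_l|\le C$ everywhere, and $t^{l/2}|q_l|\le Ce^{-\omega(l-2\varkappa k)}$ on $\mathcal Y$.*

(b) *For complex $z$, $|H_l(\sqrt2z)|\le C(1+l)^{1/4}\max_{j\le\lceil l/2\rceil}|H_j(z)|^2$. If $l\ge2k$ and $z$ is within $2\delta\sqrt k$ of $[-2\sqrt k,2\sqrt k]$, this is at most $Ck^{1/4}e^{\omega(l-2k)/2}\mathsf K(z)$.*

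(c) *If $\epsilon>0$ and $x$ is real with $|x|\ge(2+\epsilon)\sqrt{j+1}$, then $|H_{j+1}(x)|\ge(1+\epsilon)|H_j(x)|$.*

(d) *$\mathsf K\le C\sqrt k\sum_{j\le k^{1/4}}H_j^2$ on $I_0$.*

4.2. *Gauss rules.* From now on, moments and orthogonal polynomials refer to the functional $G[\cdot]$. Let $c_l=G[x^l]$ and $D_j=\det(c_{i+l})_{0\le i,l<j}$. If this matrix is positive definite, exactly one measure with $j$ atoms has moments $c_0,\dots,c_{2j-1}$. It is the Gauss rule $\nu_j(G)$. Its atoms are the eigenvalues of the leading $j\times j$ block of the Jacobi matrix $J$, whose diagonal entries are $\mathsf b_0,\mathsf b_1,\dots$ and whose off-diagonal entries are $\mathsf a_1,\mathsf a_2,\dots$.

On measures with atoms $x_1<\dots<x_j$, define $d\Lambda=\prod_i dx_i\,dw_i/w_i$, and sum over $j$. Then

$$d\Lambda=D_j^{-2}\prod_{l<2j}dc_l=D_p^{-2}\prod_{l<2p}dc_l\prod_{i=p}^{j-1}d(\log\mathsf a_i^2)\,d\mathsf b_i\qquad(1\le p\le j). \tag{11}$$

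Indeed, put $\tilde w_i=w_i\varphi(x_i)/g_*(x_i)$, which leaves $\Lambda$ unchanged, and let $\mathsf V$ be the Vandermonde determinant. The moment map has Jacobian $\mathsf V^4\prod\tilde w_i$, and $D_j=\mathsf V^2\prod\tilde w_i$. For the second form, let $h_i=D_{i+1}/D_i=\mathsf a_i^2h_{i-1}$. Up to functions of lower moments, $c_{2i}=h_i$ and $c_{2i+1}=h_i\mathsf b_i$.

Call $G$ *comparable to degree $j$* if $G_0[P^2]/2\le G[P^2]\le2G_0[P^2]$ whenever $\deg P\le j$. The rule $\nu_j(G)$ then satisfies

$$\sum x_i=O(\sqrt j),\qquad \sum x_i^2=j^2+O(j),\qquad D_j^{-2}\prod_{l<2j}dc_l=e^{O(j)}\prod_{l<2j}d\theta_l. \tag{12}$$

For the first two relations, the monic orthogonal polynomial $P$ of degree $j$ has $\|P\|^2\le Cj!$. Its coefficients on the monic Hermite polynomials of degrees $j-1$ and $j-2$ are therefore $O(\sqrt j)$ and $O(j)$, and Newton's identities apply. The third relation needs comparability only to degree $j-1$. It follows from $D_j=e^{O(j)}\prod_{i<j}i!$ and $\{(2i)!(2i+1)!\}^{1/2}\asymp4^i(i!)^2$.

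4.3. *Regular measures.* Let $I_1=[-(2+\delta)\sqrt k,(2+\delta)\sqrt k]$ and $\omega_0=\min\{\log(1+\delta/2),\omega\}$. Call a measure $G$ on $I_1$ *regular* if

$$\left|\frac{G[P^2]}{G_0[P^2]}-1\right|\le\frac1{\log^2k}\quad(\deg P\le k),\qquad |\theta_l(G-G_0)|\le ke^{-\omega_0(2k-l)}\quad(l\le2k). \tag{13}$$

If $G$ is regular and has at least $N$ atoms, $\nu_N(G)$ is regular too.

LEMMA 2. (a) *If $|Z_l(G)|\le k^{0.55}$ for all $l\le2k_1$, the restriction of $G$ to $I_1$ is regular.*

(b) *If $G$ is regular, then $|f_G-f_0|\le e^{-ck}f_*$ on $\mathcal Y$, and*

$$|\theta_l(G)|+|\theta_l(G_0)|\le Ck^{5/4}e^{\omega(l-2k)/2}\qquad(l\ge2k).$$

PROOF. In (a) we have $|\theta_l(G-G_0)|\le Ck^{-0.05}t^{k_1-l/2}$. By (10), $G[P^2]/G_0[P^2]=1+O(k^{-0.05})$ to degree $k_1$. Let $\zeta$ be the part of $G$ outside $I_1$. Lemma 1(c) gives $\zeta[H_j^2]\le C(1+\delta/2)^{-2(k_1-j)}$ for $j\le k_1$. Hence $\zeta[P^2]\le Ce^{-c\sqrt{\log k}}\|P\|^2$ to degree $k$. Lemma 1(b) gives $|\theta_l(\zeta)|\le Ck^{1/4}(1+\delta/2)^{-(2k-l)}$ for $l\le 2k$. This proves (13).

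The moment bound in (b) follows from Lemma 1(b) and $G[\mathsf K]\le Ck$. Insert it and (13) into (9), and use Lemma 1(a). Every term is exponentially small in $k$, and the terms with $l\ge2k$ decrease geometrically. $\square$

Call a signed measure $\Delta$ *faint* if

$$n\int f_\Delta^2/f_*\le k^{0.81}\qquad\text{and}\qquad |f_\Delta|\le f_*/k\ \text{ on }\mathcal Y.$$

A faint measure has $\Delta(\mathbb R)=o(1)$. By (9) and Lemma 1(a), a compactly supported $\Delta$ is faint if

$$\theta_l(\Delta)=0\quad(l<2k),\qquad |\theta_l(\Delta)|\le k^{-1/5}e^{3\omega(l-2k)/4}\quad(l\ge2k). \tag{14}$$

In particular, $\nu_N(G)-G$ is faint for regular $G$. This follows from Lemma 2(b), since its first $2N$ moments vanish.

4.4. *Changes in the likelihood.* Let $E_n$ be the event that all $Y_i$ lie in $\mathcal Y$ and, for every $l\le2k_1$,

$$\Big|\sum_iq_l(Y_i)-n\int q_lf_0\Big|\le\sqrt n\,k^{0.51},\qquad \sum_iq_l(Y_i)^2\le2n\sup r.$$

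Since $q_l^2\le Cnk^{-6/5}$, Chebyshev's inequality and a union bound give $P(E_n)\to1$.

LEMMA 3. *For a finite measure $G$, we have $\mathrm E\mathcal R(G)\le1$ and the following bounds.*

(a) *$\mathrm E[\mathcal R(G);E_n]\le e^{-k^3}$ if $||G|-1|>1/k$, or if $|Z_l(G)|>k^2$ for some $l\le2k_0$.*

(b) *$\mathrm E[\mathcal R(G);E_n]\le e^{-k^{1.05}/2}$ if $|Z_l(G)|>k^{0.55}$ for some $l\le2k_1$.*

(c) *If $f_G\ge f_0/2$ on $\mathcal Y$, and $G'$ is a measure with $G'-G$ faint, then*

$$\mathrm E\big[\mathcal R(G);\,E_n,\ \mathcal R(G')<e^{-k^{0.95}}\mathcal R(G)\big]\le e^{-k^{1.05}/2}.$$

PROOF. We have $\mathrm E\mathcal R(G)=(|G|e^{1-|G|})^n$, which gives the claims about mass. For any function $v\ge0$, the inequality $x\le e^{x-1}$ gives

$$\mathrm E\Big[\mathcal R(G)\prod_iv(Y_i)\Big]\le\exp\Big\{n\int(v-1)f_G\Big\}. \tag{15}$$

Take $v=1-\lambda\,\mathrm{sgn}(Z_l)q_l/\sqrt n$ with $0<\lambda\le c\sqrt{nt^l}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

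$$\mathrm E[\mathcal R(G);E_n]\le\exp\{-\lambda(|Z_l|-k^{0.51})+C\lambda^2\}.$$

Use $\lambda=k^{3/2}$ for (a) and $\lambda=k^{1/2}$ for (b).

For (c), put $\Delta=G'-G$, $\lambda=k^{0.1}$ and $v=(1+f_\Delta/f_G)^{-\lambda}1_{\mathcal Y}$. By (15) and Taylor's formula,

$$\log\mathrm E\big[\mathcal R(G)\{\mathcal R(G)/\mathcal R(G')\}^\lambda;E_n\big]\le C\lambda^2n\int\frac{f_\Delta^2}{f_*}+\lambda n\int_{\mathcal Y^c}|f_\Delta|.$$

By the Cauchy–Schwarz inequality this is at most $Ck^{1.01}$. Markov's inequality finishes the proof. $\square$

**5. Bounding the likelihood.** For a measure with atoms $x_i$, write $\Phi_{m,\mu}=\prod_im\phi_\mu(x_i)$ and $\Phi=\Phi_{1,0}$. Until Section 5.4, $1/M\le m\le(\log n)^{5/2}$ and $|\mu|\le M$, and all error terms are uniform.

Two lemmas carry the argument. The first bounds the prior density of a Gauss rule, and is proved in Appendix B.

LEMMA 4. *Let $j\in\{k_0,N\}$. Let $\Pi$ be truncated at $e^{-k^5}$, and possibly restricted to $I_1$. Let $\mathcal G_j$ consist of the measures $G$ that have between $j$ and $k^8$ atoms, all in $[-k^2,k^2]$, have $|G|\le1+1/k$, are comparable to degree $k_0$, and satisfy $|\theta_l(G-G_0)|\le1/k$ for $l\le k$. For every $F\ge0$,*

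$$\Gamma(m)\int_{\mathcal G_j}F(\nu_j(G))\,d\Pi\le e^{-m\mathrm{KL}(\mu)+o(k+m)}\int F\,\Phi_{m,\mu}\,d\Lambda,$$

*where the last integral is over measures with $j$ atoms.*

The second lemma goes in the other direction. It shows that nearly all the central mass of a rule can be handed over to new atoms at little cost. Divide $I_0$ into equal cells $I$ with length between $k^{-0.6}/2$ and $k^{-0.6}$. Call a measure $\xi$ on $I_0$ *admissible* if it consists of at most $k^{10}$ atoms and, for every cell,

$$\xi(I)\le u_I:=\Big(1-\frac1{\log k}\Big)|I|\,\min_Ir\,\min_Ig_*.$$

LEMMA 5. *Let $\xi$ be admissible, and let $\nu$ be regular with $N$ atoms and $D_N\ge e^{-k^7}$. There is a measure $\nu^\circ$ with $N$ atoms such that:*

(a) *$\nu^\circ+\xi-\nu$ is faint;*

(b) *$\sum x_i$ and $\sum x_i^2$ differ by $o(k)$ between $\nu$ and $\nu^\circ$;*

(c) *$\nu^\circ$ has at most $k^{0.8}$ atoms in $I_0$, and all its weights exceed $e^{-k^8}$;*

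(d) *for fixed $\xi$, the map $\nu\mapsto\nu^\circ$ is one-to-one and does not decrease $\Lambda$-measure.*

The proof is in Appendix C.

It suffices to prove Theorem 1 on a grid. By (2), the derivatives of $\log L_n$ in $\log m$ and $\mu$ are $O(n\sqrt{\log n})$ on $E_n$. So we may use mesh $n^{-2}$ in these variables, with $m\le n^3$. This grid has $e^{O(k)}$ points. By Markov's inequality, a bound on the expectation over $E_n$ of a nonnegative variable holds for the variable itself after multiplication by $e^{k^{1.01}}$. This is true at all grid points simultaneously, with probability tending to one.

5.1. *The reference integral.* Let $\mathcal B^+$ consist of the measures $\nu+\zeta$ of mass at most $2$ such that:

- $\nu$ is regular, with $N$ atoms and $D_N\ge e^{-k^7}$;
- $\zeta$ consists of atoms outside $I_1$, each of weight at least $e^{-k^5}$;
- $|Z_l(\nu+\zeta)|\le k^2$ for $l<2k_0$.

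Let $\mathcal B$ be the subset on which the atoms of $\zeta$ satisfy $\sum x_i^2\le k^{1.1}$. Define

$$W_n=\int_{\mathcal B}\mathcal R\,\Phi\,d\Lambda,\qquad V_n=t^{k^2}e^{-k^2/(2\tau^2)}.$$

The Jacobi matrix of $\nu$ has entries $O(\sqrt k)$. Applying (12) to its leading $k\times k$ block, we see that the atoms of $\nu$ satisfy $\sum x_i=O(d\sqrt k)$ and $\sum x_i^2=k^2+O(kd)$. On $\mathcal B$, the measure $\zeta$ has at most $k^{0.1}$ atoms, with $\sum|x_i|\le k^{0.6}$. Hence

$$\Phi_{m,\mu}=\Phi\exp\{k\log m-k\mu^2/(2\tau^2)+o(k)\}\qquad\text{on }\mathcal B. \tag{16}$$

LEMMA 6. *We have*

$$\int_{\mathcal B}\Phi\,d\Lambda\le V_ne^{Ckd},\qquad \int_{\mathcal B^+\setminus\mathcal B}\Phi_{m,\mu}\,d\Lambda\le V_ne^{-ck^{1.1}}.$$

*Moreover, $W_n\ge V_ne^{-Ckd}$ with probability tending to one.*

PROOF. Fix $\zeta$, and use (11) for $\nu$ with $p=k_0$. Each $h_i$ is at most $e^{Ck\log k}$, and $\prod h_i=D_N$. So the coordinates $\log\mathsf a_i^2$ and $\mathsf b_i$ range over intervals of length at most $k^C$. By (12), the remaining coordinates contribute at most

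$$e^{Ck}\prod_{l<2k_0}k^2(nt^l)^{-1/2}\le t^{k^2}e^{Ckd}. \tag{17}$$

Also $\Phi_{m,\mu}(\nu)\le e^{-k^2/(2\tau^2)+Ckd}$. Outside $I_1$ we have $m\phi_\mu(x)\le e^{-x^2/(3\tau^2)}$, and the $\Lambda$-integral of $\prod e^{-x_i^2/(4\tau^2)}$ over all allowed $\zeta$ is at most $2$. The two upper bounds follow.

For the lower bound, take $\zeta=0$ and consider the moment vectors with

$$|\theta_l-\theta_l(G_0)|\le k^{-3}t^{N-l/2}\qquad(l<2N).$$

By (10), each determines a measure $\nu$ with $N$ atoms. For $\deg P<N$ it satisfies

$$\nu[P^2]=\{1+O(k^{-3})\}G_0[P^2],\qquad |\nu[xP^2]|\le\{1+o(1)\}G_0[|x|P^2].$$

For $|x|\ge(2+\delta/2)\sqrt k$, Lemma 1(c) gives $P^2\le e^{-cd}\|P\|^2H_{N+d}^2$. Hence $|\nu[xP^2]|\le(2+\delta)\sqrt k\,\nu[P^2]$, so the atoms of $\nu$ lie in $I_1$. Thus $\nu$ is regular. By Lemma 2(b) and (9), $\nu-G_0$ is faint. It follows that $\nu\in\mathcal B$.

By (12), these measures have $\Phi\,d\Lambda$-mass at least $V_ne^{-Ckd}$. Apply Lemma 3(c) with $G=G_0$. With probability tending to one, $\mathcal R(\nu)\ge e^{-k}$ on at least half of this mass. $\square$

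5.2. *The upper bound.* Truncate $\Pi$ at $e^{-k^5}$. Let $\mathcal G$ be the set of $G$ with the following properties:

- there are at most $k^8$ atoms, and at least $N$ of them lie in $I_1$;
- all atoms lie in $[-k^2,k^2]$, and no two are within $e^{-k^4}$;
- $||G|-1|\le1/k$, and $|Z_l(G)|\le k^2$ for $l\le2k_0$.

The number of atoms is Poisson with mean asymptotic to $mk^5$, and their locations are i.i.d. normal. So the first two properties fail with prior probability at most $e^{-k^3}$. By Lemma 3(a), the expected contribution of $\mathcal G^c$ to $\mathcal L$ on $E_n$ is at most $2\Gamma(m)e^{-k^3}\le e^{-k^3/2}$.

By (10), $\mathcal G\subset\mathcal G_{k_0}$. Lemma 4, (12) and (17) give

$$\Gamma(m)\Pi(\mathcal G)\le V_n\,e^{Ckd-m\mathrm{KL}(\mu)+o(m)}. \tag{18}$$

Within $\mathcal G$, discard the measures with $|Z_l|>k^{0.55}$ for some $l\le2k_1$. Write each remaining measure as $G=G_1+\zeta$, where $G_1$ is its restriction to $I_1$, and put $\nu=\nu_N(G_1)$. By Section 4.3, $G_1$ is regular and $\nu-G_1$ is faint. Discard also the measures with $\mathcal R(\nu+\zeta)<e^{-k^{0.95}}\mathcal R(G)$. By Lemma 3(b) and (c), the expected loss on $E_n$ is at most $e^{-k^{1.05}/2}$ times the bound (18).

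For the measures that remain, the bounds on weights and spacings give $D_N\ge e^{-k^7}$, by the Cauchy–Binet formula. So $\nu+\zeta\in\mathcal B^+$. Under $\Pi$, the part $\zeta$ is independent of $G_1$ and has $\Lambda$-density at most $\Phi_{m,\mu}$. Lemma 4 with $j=N$ therefore bounds the remaining contribution by

$$e^{-m\mathrm{KL}(\mu)+o(k+m)}\int_{\mathcal B^+}\mathcal R\,\Phi_{m,\mu}\,d\Lambda.$$

By Lemma 6, the discarded terms and the integral over $\mathcal B^+\setminus\mathcal B$ are negligible, even after multiplication by $e^{k^{1.01}}$. Using (16), with probability tending to one,

$$\mathcal L(m,\mu)\le W_n\exp\Big\{k\log m-\frac{k\mu^2}{2\tau^2}-m\,\mathrm{KL}(\mu)+o(k+m)\Big\}. \tag{19}$$

5.3. *The lower bound.* Now let $m\le M\log n$, and truncate $\Pi$ at $e^{-k^8}$. Let $p_n$ be the prior probability of being admissible.

A gamma variable with shape $\alpha$ is at most $u$ with probability at least

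$$\frac{e^{-u}u^\alpha}{\Gamma(\alpha+1)}\ge\frac{c\,e^{-u}(eu/\alpha)^\alpha}{\sqrt{1+\alpha}}.$$

Multiply this over the $O(k^{0.6}\log k)$ cells, with $\alpha=m\int_I\phi_\mu$ and $u=u_I$. Truncation only reduces the cell masses. Independently, with probability $1-o(1)$ there is no atom outside $I_0$. The probability of more than $k^{10}$ atoms is at most $e^{-k^{10}}$. Stirling's formula and dominated convergence give

$$\Gamma(m)\,p_n\ge e^{-m\mathrm{KL}(\mu)-o(k)}.$$

Apply the Mecke formula to decompositions $G=\nu^\circ+\zeta+\xi$, where $\xi$ is admissible and $\nu+\zeta\in\mathcal B$. Given $G$, such a decomposition is determined by the atoms of $\zeta$ and the atoms of $\nu^\circ$ in $I_0$. By Lemma 5(c), there are at most $(2k^{10})^{2k^{0.8}}=e^{o(k)}$ choices. The factors $e^{-w}$ in the intensity contribute at least $e^{-3}$. Lemma 5(b) and (d) give

$$\mathcal L(m,\mu)\ge e^{-m\mathrm{KL}(\mu)-o(k)}\int\!\!\int_{\mathcal B}\mathcal R(\nu^\circ+\zeta+\xi)\,\Phi_{m,\mu}(\nu+\zeta)\,d\Lambda\;\Pi(d\xi\mid\text{admissible}).$$

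Use (16) to replace $\Phi_{m,\mu}$ by $\Phi$. Consider the set on which

$$\mathcal R(\nu^\circ+\zeta+\xi)<e^{-k^{0.95}}\mathcal R(\nu+\zeta).$$

By Lemmas 5(a), 3(c) and 6, the integral of $\mathcal R(\nu+\zeta)\Phi$ over this set has expectation on $E_n$ at most $V_ne^{Ckd-k^{1.05}/2}$. With probability tending to one, it is less than $W_n/2$ at every grid point. Hence

$$\mathcal L(m,\mu)\ge W_n\exp\Big\{k\log m-\frac{k\mu^2}{2\tau^2}-m\,\mathrm{KL}(\mu)-o(k)\Big\}. \tag{20}$$

Equations (6), (19) and (20) prove (7), together with its one-sided extension.

5.4. *Large values of the precision.* Fix $\mu$. By (20) and Lemma 6, $L_n(1,\mu)/\prod f_0(Y_i)\ge e^{-Ck^2}$ with probability tending to one. For every $m$, the ratio $L_n(m,\mu)/\prod f_0(Y_i)$ has mean one. The grid argument and (3) now give (8).

Suppose that $g_0\ne\phi_\mu$. Since $r\varphi$ is determined by its moments, (9) gives a fixed $l$ with $\int q_lf_{\phi_\mu}\ne\int q_lf_0$. Under $\mathcal{DP}(m,\phi_\mu)$, the integral of a bounded function departs from its mean by a fixed amount with probability at most $2e^{-cm}$. This is Chernoff's bound applied to the gamma process. So $|Z_l(G)|>k^2$ outside a set of this probability.

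For $m\ge(\log n)^{5/2}$, Lemma 3(a) then bounds the expectation of $L_n(m,\mu)/\prod f_0(Y_i)$ on $E_n$ by $3e^{-ck^{5/2}}$. The grid argument completes the proof of Theorem 1. $\square$

**6. Discussion.** Under (4), the likelihood determines $m$ to within a factor $1+o(1)$, unless the base measure is exactly right. The value it selects reflects the sample size and the fit of the base measure. Since $\max_iY_i^2/(2\log n)\to s^2+\sigma^2$, the constant $\gamma$ can be estimated consistently. Theorem 2 then converts the precision estimate into a consistent estimate of the divergence. The scale is logarithmic, and we make no claim about accuracy at moderate sample sizes.

We have not treated an unknown error variance, non-normal tails or the probit link. We have also held $\tau$ fixed. The factor $V_n$ shows that $\tau$ enters the log likelihood at the larger order $(\log n)^2$, so estimating it jointly with $m$ is a different problem.

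## APPENDIX A: HERMITE POLYNOMIALS

We prove Lemma 1. By Mehler's formula,

$$\sum_lu^lq_l(y)^2=\frac{A_0^2}{\sqrt{1-u^2}}\exp\Big\{\bar y^2\Big(\frac u{1+u}-\frac t{1+t}\Big)\Big\}.$$

Taking $u=t$ gives the first part of (a). For $u=te^{2\omega}$ and $y\in\mathcal Y$, the exponent is at most

$$4\omega k\Big\{\frac{\log(1/t)}{\sinh\log(1/t)}+O(\omega)+o(1)\Big\}.$$

For small $\omega$ the expression in braces is below some $\varkappa<1$. This gives the second part.

For (b), the even Hermite polynomials have the generating function

$$\sum_j\frac{\sqrt{(2j)!}}{2^jj!}H_{2j}(\sqrt2z)u^j=\frac{e^{uz^2/(1+u)}}{\sqrt{1+u}}=\sqrt{1-u}\sum_jH_j(z)^2u^j.$$

The coefficients of $\sqrt{1-u}$ are absolutely summable, and $2^jj!/\sqrt{(2j)!}\asymp(1+j)^{1/4}$. This proves the first bound for even $l$. For odd $l$, differentiate in $z$ and use $H_j'=\sqrt jH_{j-1}$.

For the second bound use the recurrence $\sqrt{j+1}H_{j+1}=zH_j-\sqrt jH_{j-1}$. When $v\in[-2,2]$, the $p$th power of $\begin{pmatrix}v&-1\\1&0\end{pmatrix}$ has norm at most $2(p+1)$. Fix $p$ with $4(p+1)\le e^{\omega p/4}$. For small $\delta$ and $j\ge k-1$, each product of $p$ consecutive transfer matrices of the recurrence is within distance $1$ of such a power. Hence $|H_j(z)|^2\le Ce^{\omega(j-k)/2}\mathsf K(z)$ for $j\ge k$, which suffices.

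Part (c) follows from the recurrence by induction.

For (d), Mehler's formula with $u=1-1/k$ gives $\mathsf K(x)\le C\sqrt k\,e^{x^2/2}$. With $u=1-\log^{-2}k$, it gives $\sum_ju^jH_j^2\ge ce^{x^2/2}$ on $I_0$. By Cramér's inequality, the terms with $j>k^{1/4}$ contribute $o(e^{x^2/2})$. $\square$

## APPENDIX B: THE PRIOR DENSITY OF A GAUSS RULE

We prove Lemma 4.

**B.1. Selecting atoms.** Let $G\in\mathcal G_j$ have orthonormal polynomials $p_0,\dots,p_{j-1}$. Put $K_G=\sum p_l^2$ and $v_i=\sqrt{\tilde w_i}\,(p_l(x_i))_l$, so that $\sum_iv_iv_i^T=I$. For a set $S$ of $j$ atoms, let $A_S=\sum_{i\in S}v_iv_i^T$.

Choose $S$ with probability $\det A_S$. By the Cauchy–Binet formula this is a probability distribution, atom $i$ is chosen with probability $|v_i|^2$, and $\operatorname{tr}A_S^{-1}$ has mean at most $jk^8$.

The mean of $\sum_S(x_i-\mu)^2$ is $\sum_lG[(x-\mu)^2p_l^2]$. By Bessel's inequality, this is at least the sum of $(x-\mu)^2$ over the atoms of $\nu_j(G)$. Since $\sum_S(x_i-\mu)^2\le k^6$, it is at least its mean minus one with probability at least $k^{-6}$.

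We can therefore write $G=\nu'+\xi$, where $\nu'$ consists of the atoms in a set $S$ with

$$\Phi_{m,\mu}(\nu')\le C\,\Phi_{m,\mu}(\nu_j(G)),\qquad \operatorname{tr}A_S^{-1}\le k^{17}.$$

The eigenvalues of $A_S$ lie in $[k^{-17},1]$, so

$$\frac{D_j(G)}{D_j(\nu')}=\frac1{\det A_S}\le k^{C\operatorname{tr}(I-A_S)}=k^{C\xi[K_G]}. \tag{21}$$

Each atom contributes at most $1$ to $\xi[K_G]$. By comparability and Lemma 1(d), the atoms in $I_0$ together contribute at most

$$(j-k_0)+C\,G[\mathsf K1_{I_0}]\le Ck^{3/4}.$$

**B.2. Integrating the remainder.** Let $u$ be positive and continuous, and equal to $1$ outside a compact set. Uniformly on $\mathcal G_j$, each weighted moment converges to that of $G_0$. Hence $G\to G_0$ vaguely. With the bound on $|G|$, this gives

$$\int u\,d\xi\le\int u\,dG_0+o(1). \tag{22}$$

Apply the Mecke formula to the splitting $G=\nu'+\xi$. For fixed $\xi$, change variables from the moments of $\nu'$ to those of $\nu'+\xi$. This is a translation. By (11) and (21), the left side in Lemma 4 is at most the integral of $F\Phi_{m,\mu}\,d\Lambda$ multiplied by

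$$C\,\Gamma(m)\int k^{C\xi[K_G]}\,\Pi(d\xi).$$

Here $K_G$ is fixed by the moments, and the integral is over those $\xi$ that satisfy (22) and the restrictions following (21).

The parts of $\xi$ inside and outside $I_0$ are independent. The outer part contributes at most

$$\exp\Big\{m\int_{I_0^c}\phi_\mu\cdot\int_0^1(k^{Cv}-1)\frac{dv}v\Big\}=1+o(1).$$

The inner part contributes $e^{o(k)}$ times the probability that it satisfies (22). By Chernoff's bound, this probability is at most

$$\exp\Big\{m\int u\,dG_0-m\int_{I_0}\log(1+mu)\,\phi_\mu+o(m)\Big\}.$$

Multiplying by $\Gamma(m)\le Cm^me^{-m}$ leaves

$$\exp\Big\{m\Big(\int u\,dG_0-1-\int\phi_\mu\log u\Big)+o(k+m)\Big\}.$$

Finally take $u=\chi\phi_\mu/g_0+1-\chi$, and let the continuous cutoff $\chi$ increase to $1$. The coefficient of $m$ tends to $-\mathrm{KL}(\mu)$, uniformly in $|\mu|\le M$. $\square$

## APPENDIX C: INSERTING THE CENTRAL MASS

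We prove Lemma 5. Write $\epsilon=1/\log k$. Let $\eta$ denote $k^{-1/2}\log^Ck$, where $C$ may increase from line to line.

**C.1. The construction.** Let $F=R\sqrt\varphi$, where $R$ is a polynomial of degree at most $k$. The Hermite recurrences give $\int(F')^2\le Ck\int F^2$. On each cell,

$$\sup_IF^2\le|I|^{-1}\int_IF^2+2\int_I|FF'|.$$

Admissibility and (13) therefore give

$$\xi[R^2]\le(1-\epsilon+Ck^{-0.1})\,G_0[R^2]\le(1-\epsilon/2)\,\nu[R^2]. \tag{23}$$

So the functional $\nu-\xi$ is positive definite to degree $k$. In the Jacobi matrix $J$ of $\nu$, replace the leading $k\times k$ block by that of $\nu-\xi$, and leave all other entries alone. Let $\nu^\circ$ be the measure with the resulting Jacobi matrix and with $\nu^\circ[1]=(\nu-\xi)[1]$.

The measures $\nu^\circ+\xi$ and $\nu$ have the same first $2k$ moments. In the coordinates (11) with $p=k$, the map $\nu\mapsto\nu^\circ$ is a translation, and it does not increase $D_k$. This proves (d).

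By (23), $D_N(\nu^\circ)\ge(\epsilon/2)^ND_N(\nu)$. We show in C.3 that all atoms of $\nu^\circ$ are $O(\sqrt k)$. The identity $D_N=\mathsf V^2\prod\tilde w_i$ then gives the weight bound in (c).

At each atom of $\nu_k(\nu^\circ)$, the product of $\tilde w_i$ and the Christoffel–Darboux kernel is $1$. By (23), that kernel is at most $C\mathsf K/\epsilon$. Lemma 1(d) shows that at most $Ck^{3/4}/\epsilon$ of these atoms lie in $I_0$. By eigenvalue interlacing, $\nu^\circ$ has at most $d$ more. This proves (c).

**C.2. The leading polynomials have little central mass.** Let $P$ and $Q$ be the monic orthogonal polynomials of $\nu$ of degrees $k$ and $k-1$, and put $h=\nu[Q^2]$. Comparability gives $\|P\|^2\le Ckh$ and $\|Q\|^2\le Ch$. Define $P^\circ,Q^\circ,h^\circ$ in the same way for $\nu-\xi$.

Let $R$ be $P$ or $Q$. Write $R=R_0+R_1$, where $R_0$ is the part of the Hermite expansion of degree below $k_0$. Since $\deg(RR_0)\le2k-d$, equations (10) and (13) give

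$$0=\nu[RR_0]=\int R_0^2r\varphi+\int R_0R_1(r-1)\varphi+O(k^{-1})\|R\|\|R_0\|.$$

Thus $\|R_0\|\le C\|(r-1)R_1\|+Ck^{-1}\|R\|$.

For $k_0\le j\le k$ and $|x|\le\sqrt k$, we have $H_j^2\varphi\le Ck^{-1/2}$ [Szegő (1975), Theorem 8.22.9]. With (4), this gives $\|(r-1)H_j\|^2\le Ck^{-1/2}$. It also gives $\xi[H_j^2]\le Ck^{-1/2}\log k$. The sum $R_1$ has at most $d+1$ terms, and (23) applies to $R_0$. Hence $\xi[R^2]\le\eta\|R\|^2$.

The difference $U=R^\circ-R$ satisfies $(\nu-\xi)[U^2]=\xi[UR]$, by orthogonality. So (23) gives $\xi[U^2]\le4\epsilon^{-2}\xi[R^2]$. We conclude that

$$\xi[P^2]+\xi[(P^\circ)^2]\le\eta kh,\qquad \xi[Q^2]+\xi[(Q^\circ)^2]\le\eta h. \tag{24}$$

**C.3. Comparing Stieltjes transforms.** The kernel

$$K(z,x)=\frac{P(z)Q(x)-Q(z)P(x)}{h(z-x)}$$

reproduces polynomials of degree below $k$ under $\nu$. Orthogonality gives

$$h^\circ=h-\xi[QQ^\circ],\qquad P^\circ(z)-P(z)=\xi[K(z,\cdot)P^\circ],\qquad Q^\circ(z)-\frac{h^\circ}hQ(z)=\xi[K(z,\cdot)Q^\circ].$$

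Let $\Omega$ be the set of complex $z$ at distance at least $\delta\sqrt k$ from $I_1$. On $\Omega$, interlacing gives $|Q/P|\le Ck^{-1/2}$. Hence (24) implies

$$h^\circ/h=1+O(\eta),\qquad P^\circ/P=1+O(\eta),\qquad Q^\circ/P^\circ=Q/P+O(\eta k^{-1/2}). \tag{25}$$

Integrate $\log(P^\circ/P)$ and $2z\log(P^\circ/P)$ around $\partial\Omega$. The first two power sums of the zeros change by $O(\eta\sqrt k)$ and $O(\eta k)$. These are also the changes in $\operatorname{tr}J$ and $\operatorname{tr}J^2$, since only the leading block was altered. This proves (b).

Write $S_G(z)=G[(z-x)^{-1}]$, and let $\rho=\nu_k(\nu)$ and $\rho^\circ=\nu_k(\nu^\circ)$. Index the rows of $J$ from zero. The Schur complement formula gives

$$S_\nu-S_\rho=\frac{h}{P^2}\,T,\qquad T=\mathsf a_k^2\{(z-J)^{-1}\}_{kk}.$$

It also shows that $1/T+Q/P$ depends only on the entries of $J$ that were left alone. The corresponding function for $\nu^\circ$ is therefore

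$$T^\circ=\frac{T}{1-T\,(Q^\circ/P^\circ-Q/P)}.$$

On $\Omega$ we have $|T|\le C\sqrt k$, so (25) gives $T^\circ=T\{1+O(\eta)\}$. In particular $S_{\nu^\circ}$ has no pole in $\Omega$, and $\nu^\circ$ has no atom there.

The measure $\rho^\circ+\xi-\rho$ annihilates polynomials of degree below $2k$, and $PP^\circ$ vanishes at the atoms of $\rho$ and $\rho^\circ$. Therefore

$$S_{\rho^\circ}+S_\xi-S_\rho=\frac{\xi[PP^\circ/(z-x)]}{P(z)P^\circ(z)}.$$

Put $\Delta=\nu^\circ+\xi-\nu$. Combining these formulas with (24) and (25) gives $|S_\Delta|\le\eta\sqrt k\,h/|P|^2$ on $\Omega$. By comparability and the formula for $K$,

$$\mathsf K(z)\le C\rho[|K(z,\cdot)|^2]\le\frac{C|P(z)|^2}{kh}.$$

Thus $|S_\Delta|\le\eta k^{-1/2}/\mathsf K$. The contour $\partial\Omega$ has length $O(\sqrt k)$, so Lemma 1(b) gives, for $l\ge2k$,

$$|\theta_l(\Delta)|=\Big|\frac1{2\pi i}\oint_{\partial\Omega}H_l(\sqrt2z)S_\Delta(z)\,dz\Big|\le\eta k^{1/4}e^{\omega(l-2k)/2}.$$

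The lower moments of $\Delta$ vanish, and $\eta k^{1/4}\le k^{-1/5}$. Hence (14) holds, which proves (a). $\square$
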